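# Almost-Sure Model Checking of Branching Processes Is Undecidable for Pairs of Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-type branching processes generate random infinite trees. Kiefer, Semukhin and Widdershoven showed that one can decide in PSPACE whether almost surely every branch of such a tree satisfies an LTL formula. We show that no algorithm exists for properties of *two* branches. If the types carry two colours, it is undecidable whether almost surely every two branches have the same colour at some positive depth. This property is a fixed HyperLTL formula with two universal quantifiers. The types and rules of the process can be fixed as well, so that the input consists of three rational probabilities. When the whole process is the input, it is also undecidable whether its colour sequences almost surely form a null set, and whether a process whose generations each share one fair coin dies out almost surely. The proof constructs a random product of nonnegative matrices that computes its own growth rate and cancels it exactly.

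## 1 Introduction

LTL model checking is PSPACE-complete both for transition systems [21] and for Markov chains [8]. Kiefer, Semukhin and Widdershoven [17] derived both upper bounds from a single theorem about *branching processes (BPs)*. A BP grows a random tree by rewriting each node independently, according to its type. Their algorithm decides in PSPACE whether, with probability 1, all branches satisfy a given formula.

Many requirements, for instance on information flow, compare two executions. They can be written in HyperLTL [7], which extends LTL with quantifiers over executions. For transition systems, a second universal quantifier does not raise the complexity: one checks an LTL formula on the product of the system with itself [3, 11]. A Markov chain, viewed as a BP, generates only one branch. So the problem stays in PSPACE in both special cases, and one might expect the same for BPs.

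In this paper we show that it is undecidable. Give each type one of two colours, indicated by a proposition $a$, and consider
$$\mathsf{Agree}\ :=\ \forall\pi\,\forall\pi'.\ \mathsf X\,\mathsf F\,(a_\pi\leftrightarrow a_{\pi'}).$$
It says that every two branches have the same colour at some depth $\ge1$. We construct one coloured BP with three unspecified rule probabilities $\alpha,\beta,\gamma$. The rational triples for which $\mathsf{Agree}$ holds almost surely form a set that is not recursively enumerable (Theorem 9). Thus the result of [17] cannot be extended by one quantifier, at any computational cost.

The following BP shows why the product construction fails. Here $b\in\{0,1\}$, and $C_b$ and $W_b$ have colour $b$:
$$X_0\overset{1}{\hookrightarrow}C_0W_1,\qquad C_b\overset{1/2}{\hookrightarrow}C_0,\quad C_b\overset{1/2}{\hookrightarrow}C_1,\qquad W_b\overset{3/4}{\hookrightarrow}W_0W_0W_0,\quad W_b\overset{1/4}{\hookrightarrow}W_0W_0W_0W_1 .$$
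The $C$-branch tosses a coin at each level. Count the $W$-nodes whose path has so far always had the opposite colour. The toss multiplies their expected number by $3$ or by $1/4$. If pairs of nodes evolved independently, the arithmetic mean $13/8$ would let them survive with positive probability. But all pairs share the same $C$-node, so the geometric mean $\sqrt{3/4}$ is what matters, and $\mathsf{Agree}$ holds almost surely.

In general the two factors are nonnegative matrices, and the answer depends on the sign of a logarithmic growth rate, which we call the *drift*. We will make the drift positive if a given Turing machine halts, and exactly $0$ otherwise. This is difficult because the drift is an infinite sum of logarithms with *positive* weights. We proceed in three steps.

1. We let a random word guess a run of a register machine. The drift splits into a *background*, which does not depend on the machine's control, and a signed *signal*. Incorrect runs cancel in the signal (Section 4).
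2. We express the negated background as an infinite combination of the signals of correct runs (Section 5.1).
3. We show that the register machine is fast enough to generate the coefficients of this combination (Section 5.2).

What remains is a finite combination of logarithms of rationals, which we can subtract, plus a term that detects halting. Table 1 summarizes the results.

| Almost-sure question | Known [17] | This paper |
|---|---|---|
| Do all branches satisfy the formula? | one branch: PSPACE-complete | two branches: undecidable (Theorem 9) |
| Is the tree finite? | independent nodes: in NC | one shared coin per level: undecidable (Corollary 10) |

*Table 1: The results of [17] and their limits.*

**Related work.** Model checking of BPs was studied in [5] for deterministic parity tree automata. The probability of any regular tree language is a computable algebraic number [18]. These results do not cover $\mathsf{Agree}$, which compares different branches at equal depth.

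That logarithmic growth rates govern survival in a random environment goes back to Smith and Wilkinson [22] and Athreya and Karlin [1]. Lemma 1 is an instance of their criterion. Dekking and Grimmett [9] and Orgoványi and Simon [19] use this principle to determine when a random fractal has positive measure. For several types, the growth rate is a Lyapunov exponent, which is considered hard to evaluate [14]. Writing it as a series, by cutting the product at rank-one factors, is a known device [20].

The closest lower bound we know is due to Tsitsiklis and Blondel [23]. They obtain undecidability for Lyapunov exponents from matrix mortality. This needs entries of both signs, as mortality of nonnegative matrices is decidable. For nonnegative matrices, undecidability is known for the *worst-case* growth rate [4] and for the total variation distance of hidden Markov models [16]. Extinction depends on the typical growth rate instead.

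We borrow signed counting of runs from [10], the realization of numbers by coin-tossing machines from [13], and digit extraction by modular exponentiation from [2].

## 2 Preliminaries

Logarithms are natural unless a base is given.

**Branching processes.** As in [17], a BP has a finite set $\Gamma$ of types, a start type $X_0$, and finitely many rules $X\overset{p}{\hookrightarrow}w$ with $w\in\Gamma^+$. The probabilities $p$ are positive rationals and sum to $1$ for each $X$. Starting from a root of type $X_0$, each node independently picks a rule for its type and receives the children $w$. If *$\varepsilon$-rules* are allowed, $w$ may be empty.

**Colours.** A *coloured* BP assigns a colour in $\{0,1\}$ to each type. The *trace* of a branch is its sequence of colours below the root. A tree satisfies $\mathsf{Agree}$ if and only if no two of its traces are bitwise complementary. By König's lemma, this is witnessed by a finite prefix of the tree, so $\mathsf{Agree}$ is an event.

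**Power series.** We use power series in $z$ with dyadic rational coefficients. We write $[z^N]f$ for a coefficient. The *order* $\operatorname{ord}f$ is the least $N$ with $[z^N]f\neq0$.

**Complexity.** We call a function or condition on integers *simple* if it is computable in polynomial time and linear space, with integers in binary. Iterated addition, iterated multiplication and division of integers are computable in logarithmic space [6, 15]. By substituting large powers of $2$ for the variables, so is iterated multiplication of densely given integer polynomials in one or two variables.

## 3 Basic Results

### 3.1 Coin Systems

A *coin system* $\mathcal C$ has a finite set of states, including a start state $s_0$ that is reachable from every state. Each state $s$ has a rational bias $p_s\in(0,1)$ and a dimension $\dim(s)\geq1$, with $\dim(s_0)=1$. In state $s$ the system tosses a bit $b$, which is $1$ with probability $p_s$. It moves to a state $\delta(s,b)$ and emits a nonnegative rational matrix $M_{s,b}$ of format $\dim(s)\times\dim(\delta(s,b))$.

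A *round* leads from $s_0$ to the next visit of $s_0$. Its *gain* $F$ is the product of the emitted matrices, which is a scalar. We require $F>0$ for every round. The *drift* is $\Lambda:=\mathbb E\log F$. It is finite, because $|\log F|$ is at most linear in the length of the round.

The BP $\mathcal B(\mathcal C)$ has *coin types* $(s,b)$ of colour $b$, *worker types* $(s,i,b)$ of colour $1-b$, where $1\le i\le\dim(s)$, and types $X_0,\bot$ of colour $0$. Its rules are as follows.

- The root $X_0$ has the children $(s_0,0)$ and $(s_0,1,0)$. A $\bot$-node has one $\bot$-child.
- A node $(s,b)$ has one child $(\delta(s,b'),b')$, where $b'=1$ with probability $p_s$.
- A node $(s,i,b)$ has one $\bot$-child. In addition, independently for each $b'$ and $i'$, it has $\lfloor x\rfloor$ or $\lceil x\rceil$ children of type $(\delta(s,b'),i',b')$, with mean $x=M_{s,b'}[i,i']$.

**Lemma 1.** *Suppose the gain is not almost surely $1$. Then $\mathcal B(\mathcal C)$ satisfies $\mathsf{Agree}$ almost surely if and only if $\Lambda\le0$.*

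*Proof.* Two branches through the same child of the root agree at depth 1. So $\mathsf{Agree}$ fails if and only if some trace is complementary to that of the coin branch. Almost surely the tosses are not eventually constant, so such a trace avoids $\bot$.

Condition on the tosses. Let the $n$th round have gain $F_n$ and length $L_n$, and put $\Pi_n=F_1\cdots F_n$. Let $Z_n$ count the workers at the end of round $n$ whose path is complementary to the coin branch so far. These workers all have state $s_0$ and index $1$. Hence $(Z_n)$ is a single-type branching process in a varying environment. In round $n$ an individual has $F_n$ offspring on average, and at most $A^{L_n}$, for a constant $A$. By König's lemma, $\mathsf{Agree}$ fails if and only if $Z_n>0$ for all $n$.

If $\Lambda\le0$, the random walk $\log\Pi_n$ almost surely has limit inferior $-\infty$. As $\mathbb P(Z_n>0)\le\Pi_n$, extinction is almost sure.

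If $\Lambda>0$, then almost surely $\Pi_n$ grows exponentially and $L_n/n\to0$. The martingale $Z_n/\Pi_n$ has mean $1$ and variance at most $\sum_i A^{L_i}/\Pi_i<\infty$. So its limit is positive with positive probability. ∎

### 3.2 Easy Power Series

Our register machines will have sublinear time for ordinary computation, but they can toss linearly many coins. The following definition describes the power series they can handle.

A *program* is a Turing machine that carries a *weight*, initially $1$, which it cannot read. It may abort, setting the weight to $0$. It has three extra instructions, each taking one step:

- guess a bit, at *cost* $1$;
- multiply the weight by $\binom ab$, at cost $a$;
- multiply the weight by $\pm2^i$, at cost $|i|$.

Its *value* on an input is the sum of the weights of its halting runs.

Let $(f_u)$ be a family of power series, indexed by integer tuples $u$ of fixed length. Write $\lambda\geq 2$ for the length of the binary encoding of $(u,N)$. The family is *easy* if there are constants $c\in\mathbb N$ and $\epsilon\in(0,1)$ with these properties.

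- **(E1)** Some program has value $[z^N]f_u$ on input $(u,N)$. Each of its runs of nonzero weight has cost at most $c(N+1)$, takes at most $(N+1)^{1-\epsilon}\lambda^c$ steps, and uses at most $c\lambda$ cells.
- **(E2)** The sign and any given bit of $[z^N]f_u$ can be computed deterministically in $((N+1)\lambda)^c$ steps and $c\lambda$ cells.

A run with $g$ guesses has weight at most $2^{c(N+1)-g}$ in absolute value, and the numbers $2^{-g}$ sum to at most $1$. So (E1) implies
$$|[z^N]f_u|\le2^{c(N+1)}\qquad\text{and}\qquad 2^{c(N+1)}[z^N]f_u\in\mathbb Z.\tag{1}$$

**Lemma 2.** *The family $(z^w)_{w\ge0}$ is easy. The following operations preserve easiness, where all auxiliary functions and conditions are simple.*

*(a) Sum and product of two families, substitution of parameters, and setting the members outside a condition to $0$.*

*(b) Passing to $\sum_v f_{u,v}$, if $|v|=O(1+\operatorname{ord}f_{u,v})$.*

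*(c) Passing to $\pm2^i\binom ab f_u$, if $a,|i|=O(1+\operatorname{ord}f_u)$. Passing to $z^{-w}f_u$, if this is a power series and $w=O(1+\operatorname{ord}(z^{-w}f_u))$.*

*(d) Passing to $f_u^{\,T}$, with a new parameter $T\geq0$, or to $(1-f_u)^{-1}$, if all $f_u$ have constant term $0$.*

We will evaluate series at
$$q:=2^{-\ell}.$$
Only finitely many easy families occur in this paper. The integer $\ell$, and the integers $d$ and $K$ introduced later, are among their *parameters*, so the constants $c,\epsilon$ do not depend on them. We may therefore fix $\ell\ge2c+2$ for all the constants $c$ that occur, including $c_1$ of Lemma 7.

By (1), all these series then converge absolutely at $q$, and those with constant term $0$ have absolute value at most $1/3$ there. Evaluation at $q$ commutes with the operations of Lemma 2. For (b) this holds because only $O(N+1)$ summands contribute to degree $N$.

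For $n\ge0$, $|\Delta|\le n$ and $\sigma\in\{\pm1\}^n$, define
$$D_{n,\Delta,\sigma}:=1+\sum_{p=1}^n z^{\sigma_p(p-\Delta)},\qquad \chi(\sigma):=\prod_{p=1}^n\sigma_p,\qquad \mu_{n,k}:=\sum_\sigma\chi(\sigma)\,D_{n,0,\sigma}^{-k}.$$
The Laurent polynomial $D_{n,\Delta,\sigma}$ will serve as a test. *If $\Delta\ge1$, it does not depend on the sign $\sigma_\Delta$.*

**Lemma 3.** *Let $k\ge1$.*

*(a) There are easy families $I_{\ell,k}$ and $I^*_\ell$ of order at least $\ell$ with $I_{\ell,k}(q)=q^\ell/k$ and $I^*_\ell(q)=q^\ell\log2$.*

*(b) The families $A_{n,\Delta,k}:=\sum_\sigma(z/D_{n,\Delta,\sigma})^k$ and $z^k\mu_{n,k}$ are easy and have order at least $k$. The constant term of $\mu_{n,k}$ is $1$.*

*(c) There is an easy family $A'_{\ell,n,\Delta}$ of order at least $\ell+n$ whose value at $q$ is $q^{\ell+n}\sum_\sigma\log D_{n,\Delta,\sigma}(q)$.*

Lemmas 2 and 3 are proved in Appendix A.

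## 4 Tests and Observers

Let $d\ge\ell$ be even, and let $\alpha,\beta,\gamma\in(0,1)$ be rational.

### 4.1 The Coin System

A *letter* consists of a *mark* in $\{-1,0,1\}$ and a *sign* in $\{\pm1\}$. A *test* is a pair of words of letters, its *write half* and its *read half*. Suppose their concatenation $v$ has length $n$, sum of marks $\Delta(v)$, and sign sequence $\sigma$. We put $D(v):=D_{n,\Delta(v),\sigma}(q)$, so $D(v)\geq1$.

A round generates $T\geq 1$ tests on each of $d$ *channels*, in *frames* $0,\dots,T$. Before each frame $t\ge1$, a fair coin decides whether it is the last one. For each channel, frame $t$ contains the read half of the $t$th test (if $t\ge1$) and the write half of the $(t+1)$st test (if $t<T$).

The halves of a frame are generated independently and in parallel, one symbol per step. Each of the six letters has probability $q$, and so does an end symbol. With the remaining probability $1-7q$, the round is *aborted*. Finished halves wait until the frame is over. Thus a complete round with $S:=dT$ given tests $v_1,\dots,v_S$ has probability
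$$2^{-T}\prod_i q^{|v_i|+2}.\tag{2}$$

An *observer* is a finite automaton that reads the round but does not see the signs. At each step it may toss a bounded number of coins, fair or of bias $\alpha$. At the end it outputs some $o\in\{-1,0,1\}$. A complete round is then *selected* with probability $(1+o\chi)/2$, where $\chi$ is the product of all its signs. The gain is
$$1\ \text{ if aborted},\qquad \prod_iD(v_i)\ \text{ if not selected},\qquad \prod_iD(v_i)+q^S\ \text{ if selected}.$$
Finally, with probability $\beta$, the gain is multiplied by $\gamma$.

This is a coin system. Indeed, $D(v)$ is computed by a nonnegative weighted automaton with five states. One state yields the summand $1$. For each $s\in\{\pm1\}$ there are two further states. In both, a mark $x$ has weight $q^{-sx}$. In the first, each letter has the additional weight $q^s$, and a letter with sign $s$ may lead to the second, which is final.

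At most $2d$ tests are open at any time, so a tensor product of such automata computes $\prod_iD(v_i)$. Two more coordinates hold $q^S$ and $1$, and a column vector at the end forms the required sum. The dyadic probabilities are realized by fair tosses. The last coin has its own state, of dimension $1$, with the matrices $(\gamma)$ and $(1)$.

Put $y:=\prod_i(q/D(v_i))$. Selection adds $\log(1+y)$ to the logarithm of the gain. Hence
$$\Lambda=\beta\log\gamma+B+\tfrac12\,\mathbb E\big[o\chi\log(1+y)\big],\qquad B:=\mathbb E\Big[\sum_i\log D(v_i)+\tfrac12\log(1+y)\Big],\tag{3}$$
where aborted rounds contribute $0$ to both expectations. We call $B$ the *background* and the last term of $\Lambda$ the *signal*. The background depends only on $\ell$ and $d$.

**Lemma 4.** *There is an easy family $E_{\ell,d}$ with $E_{\ell,d}(q)=-q^\ell B$.*

The next lemma describes the signal of $S$ tests of length $2m$ with $\Delta=0$.

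**Lemma 5.** *For $m\ge1$ and $S\ge\ell$ there is a power series $U_{m,S}$ with constant term $1$ such that $z^SU_{m,S}$ and $z^SU_{m,S}^{-1}$ are easy families in $(\ell,m,S)$. Moreover $U_{m,S}(q)>0$ and*
$$q^SU_{m,S}(q)=\sum_{\sigma^1,\dots,\sigma^S\in\{\pm1\}^{2m}}\ \Big(\prod_i\chi(\sigma^i)\Big)\log\Big(1+\prod_i\frac q{D_{2m,0,\sigma^i}(q)}\Big).\tag{4}$$

Both lemmas are proved in Appendix B. The right-hand side of (4) is the logarithm of a rational number, which can be computed from $m$ and $S$.

### 4.2 Register Machines

A *register machine* has a finite control and $d/2$ registers. On input $m\geq1$, the registers take values in $\{0,\dots,m\}$, initially $0$.

The machine works in *passes* $0,1,\dots$. In a pass it scans positions $1,\dots,m$ and then an end marker. At each position it sees, for each register, whether the position is at most that register's value. It then tosses a bounded number of coins, fair or of bias $\alpha$, and decides for each register whether to mark the position. The number of marks becomes the new value of the register.

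We only consider machines that mark all positions for register 1 and that, for a constant $K\geq1$, halt at the end of pass $m^K$ with an output in $\{-1,0,1\}$. Write $\operatorname{out}(m)$ for the expected output.

The *observer of the machine* runs pass $t$ during frame $t$. It uses channels $2i-1$ and $2i$ for register $i$, and checks the following conditions.

1. All halves within a frame have the same positive length.
2. The marks on channel $2i$ are the negatives of those on channel $2i-1$.
3. On channel $2i-1$, each write half has mark $1$ at the positions that the machine marks, and $0$ elsewhere.
4. On channel $2i-1$, the marks of each read half are $b$ copies of $-1$ followed by zeros, with no zeros if $i=1$. The observer presents $b$ to the machine as the value of register $i$.
5. The machine halts at the end of the last frame.

If a check fails, the observer outputs $0$. Otherwise it copies the machine's output. It cannot check that the value read equals the value written in the previous frame. The signs take care of that.

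**Proposition 6.** *For the observer of a register machine,*
$$\Lambda=\beta\log\gamma+B+\sum_{m\ge1}\operatorname{out}(m)\,V(m),\qquad V(m):=2^{-T-1}q^{S(2m+3)}U_{m,S}(q),$$
*where $T=m^K$ and $S=dT$.*

*Proof.* Fix everything in a complete round except the signs, including the observer's tosses, and suppose $o\neq0$. If some test has $\Delta\ne0$, then by condition 2 some test $v$ has $\Delta(v)\ge1$. Flipping its sign at position $\Delta(v)$ negates $\chi$ and preserves $y$, $o$ and the probability (2). So these rounds contribute $0$ to the signal.

In the remaining rounds, every value is read as it was written. Register 1 then forces all frames to have the same length $m$. Hence, up to signs, these rounds correspond to the runs of the machine. More precisely, each outcome of the machine's tosses on input $m$ determines exactly one such round. This round has $T=m^K$ and consists of $S$ tests of length $2m$ with $\Delta=0$. By (2), (3) and (4), summing over its signs gives $\frac12\,o\,2^{-T}q^{S(2m+2)}q^SU_{m,S}(q)=o\,V(m)$. Averaging over the tosses proves the claim. ∎

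## 5 Cancelling the Background

For $j\ge1$ put
$$m_j:=2^j,\quad T_j:=m_j^K,\quad S_j:=dT_j,\quad N_j:=10\,m_jS_j,\quad U_j:=U_{m_j,S_j},\quad V_j:=V(m_j).$$

### 5.1 Division

We expand $E:=E_{\ell,d}$ in terms of the $U_j$ by long division. Let $E_1:=E$. Let $R_j$ be the polynomial formed by the terms of $E_jU_j^{-1}$ of degree less than $N_{j+1}$, and let $E_{j+1}:=E_j-R_jU_j$. Then $\operatorname{ord}E_{j+1}\ge N_{j+1}$. So for $j\ge2$, all terms of $R_j$ have degrees in $[N_j,N_{j+1})$.

**Lemma 7.** *There are a program and constants $c_1\in\mathbb N$, $\epsilon\in(0,1)$, all independent of $\ell,d,K$, with the following property. On input $(\ell,d,K,j,N)$ of length $\lambda$, with $j\ge2$ and $N_j\le N<N_{j+1}$, the program has value $[z^N]R_j$. Its runs of nonzero weight have cost at most $c_1N$, take at most $N^{1-\epsilon}\lambda^{c_1}$ steps, and use at most $c_1\lambda$ cells. Moreover,*
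$$\sum_{j\ge1}R_j(q)\,U_j(q)=-q^\ell B.\tag{5}$$

### 5.2 The Machine

Fix a Turing machine $\mathcal H$ whose halting problem on inputs $x\ge1$ is undecidable. Let $\nu(j)$ be the largest $x$ such that $2^{x-1}$ divides $j$. Then $1\le\nu(j)\le j$, and $\nu$ takes every positive value infinitely often. Define
$$P_j(\alpha):=\prod_{1\le i\le j,\ i\ne\nu(j)}\Big(\frac{\alpha-2^{-i}}2\Big)^2$$
if $\mathcal H$ halts on $\nu(j)$ within $j$ steps, and $P_j(\alpha):=0$ otherwise. The key lemma is the following.

**Lemma 8.** *There are $K$, an even $d\ge\ell$, an index $j_0\ge2$, and a register machine with $d/2$ registers, all independent of $\alpha$, such that*
$$\operatorname{out}(m_j)\,V_j=q^{-\ell}R_j(q)\,U_j(q)+\tfrac12P_j(\alpha)V_j\qquad\text{for } j\ge j_0,$$
*and $\operatorname{out}(m)=0$ for all other $m$.*

The lemma may look circular, since the machine cancels the background of the very system that contains it. Two facts make this possible. First, the background does not depend on the finite control. So we may enlarge the control until it tosses enough coins per position. Second, the number of registers enters the background only as a numerical parameter. So the space needed to process the background does not grow with the number of registers, up to an additive constant.

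Lemmas 7 and 8 are proved in Appendix C.

## 6 Pairs of Branches

We can now prove the main result.

**Theorem 9.** *There is a coloured BP with fixed types and rules, in which each rule probability is a fixed rational or one of $\alpha,\beta,\gamma,1-\alpha,1-\beta,1-\gamma$, with the following property. The set of rational $(\alpha,\beta,\gamma)\in(0,1)^3$ for which $\mathsf{Agree}$ holds almost surely is not recursively enumerable. In particular, it is undecidable.*

*Proof.* Let $\mathcal C$ be the coin system of Section 4.1, with the observer of the machine from Lemma 8. The BP $\mathcal B(\mathcal C)$ has the stated form. By Proposition 6, Lemma 8 and (5),
$$\Lambda=\beta\log\gamma+C+\tfrac12\sum_{j\ge j_0}P_j(\alpha)V_j,\qquad C:=B+q^{-\ell}\sum_{j\ge j_0}R_j(q)U_j(q)=-q^{-\ell}\sum_{j<j_0}R_j(q)U_j(q).$$

We have $C>0$. Indeed, $C$ is the drift we obtain if we omit the last coin and replace all $P_j$ by $0$ in the machine. In that system every gain is at least $1$, and some gains are larger. We also have $P_j(\alpha)\geq0$, and $V_j>0$ by Lemma 5.

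Given $x\ge1$, put $\alpha:=2^{-x}$ and
$$C_x:=C+\tfrac12\sum_{j_0\le j<x}P_j(\alpha)V_j\ >\ 0.$$
By (4), $C_x$ is a finite linear combination of logarithms of rationals, with dyadic coefficients, and this combination is computable from $x$. So we can compute an integer $b\ge1$ and a rational $\rho>1$ with $C_x=2^{-b}\log\rho$. Put $\beta:=2^{-b}$ and $\gamma:=1/\rho$. Then
$$\Lambda=\tfrac12\sum_{j\ge\max(x,j_0)}P_j(2^{-x})\,V_j .$$
For $j\ge x$, we have $P_j(2^{-x})\neq0$ if and only if $\nu(j)=x$ and $\mathcal H$ halts on $x$ within $j$ steps. Hence $\Lambda>0$ if $\mathcal H$ halts on $x$, and $\Lambda=0$ otherwise.

An aborted round can have gain $\gamma\ne1$, so Lemma 1 applies. Thus $\mathsf{Agree}$ holds almost surely if and only if $\mathcal H$ does not halt on $x$. ∎

If the types and rules are part of the input, a fair coin suffices as the common source of randomness.

**Corollary 10.** *The following problems are undecidable.*

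*(a) Given a coloured BP, is its set of traces almost surely a null set for the uniform measure on $\{0,1\}^\omega$?*

*(b) Given two BPs $\mathcal B_0,\mathcal B_1$ with $\varepsilon$-rules allowed and with the same types and start type, generate a tree as follows. For each level, toss one fair bit $b$, and let all nodes of that level independently use the rules of $\mathcal B_b$. Is the tree almost surely finite?*

*Proof.* In the reduction above, $\alpha$ and $\beta$ are powers of $1/2$. So we can replace these coins by sequences of fair tosses without changing the distribution of the gain.

For (a), start $\mathcal B(\mathcal C)$ at the worker $(s_0,1,0)$. By the proof of Lemma 1, an independent uniform sequence is a trace with positive probability if and only if $\Lambda>0$. Now apply Fubini's theorem.

For (b), use the types $(s,i)$ with start type $(s_0,1)$. In $\mathcal B_b$, let them reproduce like the workers, but only according to $M_{s,b}$ and without $\bot$-children. The population at the end of round $n$ is the process $Z_n$ from the proof of Lemma 1. ∎

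## 7 Conclusions

Almost-sure model checking of BPs is in PSPACE for one universally quantified branch and undecidable for two. The latter holds for a fixed formula and a fixed set of rules. The reason is that pairs of branches share random choices. This replaces the spectral radius used in [17] by a Lyapunov exponent, whose sign can encode halting even though all matrices are nonnegative.

The BP of Theorem 9 is very large, and we have not estimated its number of types. The case of few types remains open. The positive instances of our reduction have drift exactly $0$, so the result does not apply to instances that are promised to be away from criticality. Finally, we have not determined whether failure of an almost-sure universal HyperLTL property is always semidecidable.

## References

1. K. B. Athreya, S. Karlin. On branching processes with random environments, I: Extinction probabilities. *Ann. Math. Statist.* 42, 1971.
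2. D. Bailey, P. Borwein, S. Plouffe. On the rapid computation of various polylogarithmic constants. *Math. Comp.* 66, 1997.
3. G. Barthe, P. R. D'Argenio, T. Rezk. Secure information flow by self-composition. *CSFW* 2004.
4. V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.
5. T. Chen, K. Dräger, S. Kiefer. Model checking stochastic branching processes. *MFCS* 2012.
6. A. Chiu, G. Davida, B. Litow. Division in logspace-uniform NC¹. *RAIRO Theor. Inform. Appl.* 35, 2001.
7. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. *POST* 2014.
8. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42, 1995.
9. F. M. Dekking, G. R. Grimmett. Superbranching processes and projections of random Cantor sets. *Probab. Theory Related Fields* 78, 1988.
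10. S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.* 48, 1994.
11. B. Finkbeiner, M. N. Rabe, C. Sánchez. Algorithms for model checking HyperLTL and HyperCTL\*. *CAV* 2015.
12. P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
13. P. Flajolet, M. Pelletier, M. Soria. On Buffon machines and numbers. *SODA* 2011.
14. S. Hautphenne, G. Latouche. Lyapunov exponents for branching processes in a random environment: The effect of information. arXiv:1411.7531.
15. W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
16. S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP* 2018.
17. S. Kiefer, P. Semukhin, C. Widdershoven. Linear-time model checking branching processes. *CONCUR* 2021. arXiv:2107.01687.
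18. D. Niwiński, P. Parys, M. Skrzypczak. On the computability of measures of regular sets of infinite trees. arXiv:2304.12158.
19. V. Orgoványi, K. Simon. Multitype branching processes in random environments with not strictly positive expectation matrices. arXiv:2401.12767. See also arXiv:2407.06750.
20. S. Pincus. Strong laws of large numbers for products of random matrices. *Trans. Amer. Math. Soc.* 287, 1985.
21. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32, 1985.
22. W. L. Smith, W. E. Wilkinson. On branching processes in random environments. *Ann. Math. Statist.* 40, 1969.
23. J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems* 10, 1997.

## A Proofs of Section 3

### A.1 Proof of Lemma 2

The claim about $z^w$ is immediate.

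**Property (E2).** By (1), a coefficient of degree $O(N+1)$ has $O(N+1)$ bits. Each operation obtains the new coefficient of degree $N$ from polynomially many such coefficients by logarithmic-space arithmetic. For (d), note that only powers $T\le N$ matter. We run the logarithmic-space algorithm and recompute each bit of its input on demand. This takes $((N+1)\lambda)^{O(1)}$ steps and $O(\lambda)$ cells.

**Property (E1) for (a)–(c).** For a sum, guess the summand. For a product, guess how the degree splits and run the two programs in turn. Substitutions and conditions are evaluated directly.

For (b), only values $|v|=O(N+1)$ contribute to degree $N$, so guess $v$. For (c), the coefficient is $0$ unless $a$, $|i|$ and $w$ are $O(N+1)$. In that case, use the corresponding instruction, or run the given program for degree $N+w$.

**Property (E1) for (d).** As $(1-f_u)^{-1}=\sum_Tf_u^{\,T}$, by (b) it suffices to treat powers. We may assume $1\le T\le N$. Write $x_t=[z^t]f_u$. We need the sum of $x_{t_1}\cdots x_{t_T}$ over all positive $t_1,\dots,t_T$ with sum $N$. Let $c,\epsilon$ be the constants of $f$, and let $h$ be the largest power of $2$ not exceeding $N^{1/(2c+6)}$.

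The program first handles the factors of small degree in bulk. For $t=1,\dots,h$, let $n_t$ be the number of factors not yet handled. The program guesses the number $r_t$ of factors of degree $t$, and multiplies by $\binom{n_t}{r_t}$ and by $x_t^{r_t}$.

To multiply by $x_t^{r_t}$, it uses (E2) to go through the binary expansion $x_t=\pm\sum_i2^i$, where $|i|\le2ct$. For each term it guesses how many of the remaining $r''\leq r_t$ factors contribute that term, say $r'$, and multiplies by $\binom{r''}{r'}2^{ir'}$. It checks that all $r_t$ factors are used, and applies the sign.

Then the program handles the remaining factors one by one. For each, it guesses a degree $t>h$ and runs the program for $x_t$. It aborts unless the degrees sum to $N$.

Consider a run of nonzero weight. Since $n_t$ counts the factors of degree at least $t$, we have $\sum_tn_t\le N$. Apart from guesses, the power $x_t^{r_t}$ costs $O(tr_t)$, and an individual factor of degree $t$ costs $O(t)$. The program also guesses $O(h^2+N/h)$ numbers of $O(\log(N+1))$ bits each. So the total cost is $O(N)$.

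The first phase takes $h^{c+2}\lambda^{O(1)}\le N^{1/2}\lambda^{O(1)}$ steps. The second takes $\sum_{t_i>h}t_i^{1-\epsilon}\lambda^{O(1)}\le Nh^{-\epsilon}\lambda^{O(1)}$ steps. Only a constant number of counters is stored at any time. ∎

### A.2 Proof of Lemma 3

**(a)** Let $1/k=\sum_{t\ge0}a_tq^t$ be the greedy expansion in base $2^\ell$, and put $I_{\ell,k}:=\sum_ta_tz^{t+\ell}$. The $x$th binary digit of $1/k$ is determined by $2^x\bmod2k$, which can be computed by repeated squaring. This gives (E2).

For (E1), we may assume $N\ge\ell$. Guess one of the $\ell$ bit positions of $a_{N-\ell}$, abort if that bit is $0$, and otherwise multiply by the corresponding power of $2$.

Finally, $\log2=\sum_{k\ge1}2^{-k}/k$. So by Lemma 2 we can take $I^*_\ell:=\sum_{i\ge0}\sum_{r=1}^\ell2^{-r}z^iI_{\ell,i\ell+r}$.

**Leading terms.** For (b) and (c), put $x_p:=p-\Delta$ for $1\le p\le n$. Treat the summand $1$ of $D_{n,\Delta,\sigma}$ as position $0$, with $x_0:=0$ and the fixed sign $\sigma_0:=1$. At most two positions share the same value of $|x_p|$.

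Given $\sigma$, let $-e\leq0$ be the least exponent $\sigma_px_p$, and let $J$ be the set of positions attaining it. Then $e\leq 2n$, $|J|\in\{1,2\}$, and
$$D_{n,\Delta,\sigma}=|J|\,z^{-e}(1+Y_\sigma),\qquad Y_\sigma:=|J|^{-1}\sum_{p\notin J}z^{e+\sigma_px_p}.$$
The polynomial $Y_\sigma$ has constant term $0$, and $|Y_\sigma(z)|\le2q/(1-q)<1$ for $|z|\leq q$.

For given $e$ there are at most four possibilities for $J$. The sign sequences with given $(e,J)$ form a product $\prod_p\Sigma_p$ of sets $\Sigma_p\subseteq\{\pm1\}$. If $|x_p|>e$, then $\Sigma_p=\{\operatorname{sgn}x_p\}$. So at most $2e+1$ of these sets have two elements.

Let $\chi'$ be either the constant $1$, or $\chi$ in the case $\Delta=0$. We claim that
$$G_r:=z^e\sum_{\sigma\in\prod_p\Sigma_p}\chi'(\sigma)\,Y_\sigma^{\,r}$$
is an easy family in $(n,\Delta,e,J,r)$. Its order is at least $e+r$, so we may assume $e+r\le N$.

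*Property (E1).* Expand $Y_\sigma^r$ by the multinomial theorem, using position $p\notin J$ exactly $r_p$ times. Call $p$ *occupied* if $r_p\ge1$. Give $p$ the *key* $e-|x_p|$ if $|x_p|<e$, and $e+|x_p|$ otherwise. Keys are positive, at most two positions share a key, and the exponent of a position is at least its key.

The program guesses the occupied positions in increasing order of key and index, together with their signs and multiplicities. At each one it multiplies by $\binom{r'}{r_p}$, where $r'$ is the part of $r$ not yet used. It checks that all of $r$ is used and that the total degree is $N$.

Let the $i$th occupied position have multiplicity $r^{(i)}$. Its exponent is at least $i/2$, so $\sum_ii\,r^{(i)}\le2N$. This sum is exactly the cost of the binomials. It also shows that at most $2\sqrt N$ positions are occupied, which bounds the steps and the guesses.

It remains to multiply by $|J|^{-r}$ and to sum $\chi'$ over the signs not yet chosen. If $\chi'=1$, this sum is $2^b$, where $b\le2e+1$ is the number of unoccupied positions with two possible signs. If $\chi'=\chi$, the sum is $0$ when $b>0$. Otherwise it is the product of the chosen signs, negated if $e>0$. The program finds $b$ by counting.

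*Property (E2).* Up to the constant factor contributed by the positions in $J$, the sum in $G_r$ equals
$$|J|^{-r}\,r!\ [w^r]\prod_{p\notin J}\ \sum_{s\in\Sigma_p}\chi'(s)\exp\big(w\,z^{e+sx_p}\big).$$
Modulo $z^{N+1}$, all factors with $|x_p|>N$ are $1$. So after truncating and clearing factorials, we multiply $O(N+1)$ polynomials of size polynomial in $N+1$. We do this in logarithmic space, as in Appendix A.1. This proves the claim.

**(b)** By the binomial series,
$$\sum_\sigma\chi'(\sigma)\Big(\frac z{D_{n,\Delta,\sigma}}\Big)^k=\sum_{e,J}\ \sum_{r\geq0}(-1)^r\,|J|^{-k}\binom{k+r-1}{r}\,z^{k+e(k-1)}\,G_r .$$
Each summand has order at least $k+e+r$, so Lemma 2 applies. For $\Delta=0$, only $\sigma=(1,\dots,1)$ has $e=0$. Hence $\mu_{n,k}$ has constant term $1$.

**(c)** We have $\log D_{n,\Delta,\sigma}(q)=(\ell e+|J|-1)\log2+\sum_{r\ge1}(-1)^{r+1}Y_\sigma(q)^r/r$. So, with $\chi'=1$, take
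$$A'_{\ell,n,\Delta}:=\sum_{e\le 2n}\sum_J z^{n-e}\Big((\ell e+|J|-1)\,I^*_\ell\,G_0+\sum_{r\ge1}(-1)^{r+1}I_{\ell,r}\,G_r\Big).$$
Here $z^{n-e}G_r=z^{-n}(z^{2n-e}G_r)$ has order at least $n+r$, and $\ell e=\binom\ell1\binom e1$. So Lemma 2 applies again. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4

There are $\tau(n,\Delta):=\sum_i\binom ni\binom{n-i}{i+\Delta}$ sequences of $n$ marks with sum $\Delta$. There are $n+1$ ways to split a word of length $n$ into two halves. Define $\Phi_0:=z^2(1-6z)^{-2}$ and, for $k\ge1$,
$$\Phi_k:=\sum_{n,\Delta}(n+1)\,\tau(n,\Delta)\,z^{n+2}A_{n,\Delta,k},\qquad \Psi:=\sum_{n,\Delta}(n+1)\,\tau(n,\Delta)\,z^2A'_{\ell,n,\Delta}.$$
These families are easy by Lemmas 2 and 3. Their orders satisfy $\operatorname{ord}\Phi_k\geq k+2$ and $\operatorname{ord}\Psi\geq\ell+2$. Summing over all tests $v$, we have
$$\Phi_k(q)=\sum_vq^{|v|+2}\big(q/D(v)\big)^k\quad(k\ge0),\qquad\Psi(q)=q^\ell\sum_vq^{|v|+2}\log D(v).$$

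Now expand $\log(1+y)$ in (3), and use the product form of (2). This shows that $-q^\ell B$ is the value at $q$ of
$$E_{\ell,d}:=-\sum_{T\ge1}2^{-T}\Big(dT\,\Phi_0^{dT-1}\,\Psi+\tfrac12\sum_{k\ge1}(-1)^{k+1}I_{\ell,k}\,\Phi_k^{dT}\Big).$$
The terms have orders at least $2dT$ and $(k+2)dT$, respectively. So this family is easy by Lemma 2. ∎

### B.2 Proof of Lemma 5

Write $\mu_k$ for $\mu_{2m,k}$. By Lemmas 2 and 3, the families $\mu_1$, $\mu_1^{-1}$ and $z^{k-1}\mu_k$ are easy. Define
$$W:=\sum_{k\ge2}(-1)^{k+1}z^{-\ell}I_{\ell,k}\,\big(z^{k-1}\mu_k\,\mu_1^{-1}\big)^S,\qquad U_{m,S}:=\mu_1^S\,(1+W).$$
The $k$th summand of $W$ has order at least $(k-1)S\ge\ell$. So $W$ is easy and has constant term $0$. Hence $z^SU_{m,S}^{\pm1}=(z\mu_1^{\pm1})^S(1+W)^{\pm1}$ is easy.

Since $|\mu_1(q)-1|$ and $|W(q)|$ are at most $1/3$, we have $U_{m,S}(q)>0$. Finally, expanding the logarithm on the right-hand side of (4) gives
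$$\sum_{k\ge1}\frac{(-1)^{k+1}}k\big(q^k\mu_k(q)\big)^S=q^SU_{m,S}(q).\qquad∎$$

## C Proofs of Section 5

### C.1 Proof of Lemma 7

The series $E_{i+1}$ is $U_i$ times the part of $E_iU_i^{-1}$ of degree at least $N_{i+1}$. Unrolling this recursion gives
$$[z^N]R_j=\sum\ [z^{t_0}]E\cdot\prod_{i<j}\Big([z^{t_i}]U_i^{-1}\cdot[z^{t_i'}]U_i\Big)\cdot[z^{t_j}]U_j^{-1}.$$
The sum ranges over nonnegative $t_0,t_1,t_1',\dots,t_{j-1},t_{j-1}',t_j$ with total $N$ such that, for each $i<j$, the partial sum up to $t_i$ is at least $N_{i+1}$.

The program guesses these numbers in turn and stores only their running sum. It obtains $[z^t]U_i^{\pm1}$ as $[z^{t+S_i}](z^SU_{m,S}^{\pm1})$ with $m=m_i$ and $S=S_i$, using Lemma 5.

We have $\sum_{i\le j}S_i\le2S_j\le N$ and $j\le\log_2N$. So the program makes $2j$ calls, each for a degree at most $2N$, and these degrees sum to $O(N)$. Its own guesses cost $O(\log^2N)$. All $m_i$, $S_i$ and $N_i$ with $i\leq j$ are at most $N$. The three bounds follow, with absolute constants.

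As formal series, $E=\sum_jR_jU_j$. For $j\ge2$ we have $|[z^N]R_j|\le2^{c_1N}$, as in (1). Also $|[z^t]U_j|\le2^{c(t+S_j+1)}\le2^{c(t+N)}$ whenever $N\ge N_j$, where $c$ is the constant from Lemma 5. Each $N$ occurs as a degree in at most one $R_j$. As $\ell>c+c_1$, the expansion converges absolutely at $q$. Now (5) follows from Lemma 4. ∎

### C.2 Proof of Lemma 8

Write $m,T,S$ for $m_j,T_j,S_j$, and put
$$y_j:=T+2+\ell\big(S(2m+3)+\ell\big).$$
By the definition of $V_j$, it suffices to achieve
$$\operatorname{out}(m_j)=\tfrac12\,2^{y_j}R_j(q)+\tfrac12P_j(\alpha).$$
Since $S\ge\ell$ and $m\ge2$, we have $y_j\le\ell S(2m+5)\le\ell N_j/2$.

We first describe a probabilistic Turing machine, the *sampler*, with this expected output. It receives $\ell,d,K,j$ as input. In one step it may toss any number of fair coins and learn the number of heads. We then implement it on a register machine.

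**The sampler.** A fair coin chooses between two procedures.

The first has expected output $P_j(\alpha)$. It runs $\mathcal H$ on $\nu(j)$ for $j$ steps, and outputs $0$ if $\mathcal H$ does not halt. Otherwise it multiplies independent samples, one for each factor $(\alpha-2^{-i})/2$. Such a sample is, with probability $1/2$, the outcome of an $\alpha$-coin. Otherwise it is $-1$ if $i$ fair coins all show tails, and $0$ if not. This procedure needs $j^{O(1)}$ steps and $O(j)$ cells.

The second has expected output $2^{y_j}R_j(q)$. It draws $N$ using $b:=\lceil\log_2N_{j+1}\rceil$ fair coins, and outputs $0$ unless $N_j\le N<N_{j+1}$. It then simulates the program of Lemma 7:

- A guess becomes a fair toss.
- For a factor $\binom a{a'}$, it tosses $a$ coins and outputs $0$ unless exactly $a'$ show heads.
- For a factor $\pm2^i$, it only records the sign and the exponent.

It maintains the sum $x$ of $b$, the number of guesses, all upper indices $a$, and all exponents $i$. A run of the program with weight $\omega\ne0$ is thus completed with probability $|\omega|2^{-x}$. For large $j$ we have $b\leq N$, and so $|x|\le(c_1+1)N\le\ell N/2$.

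The sampler now tosses $\ell N-y_j-x\ge0$ further coins. It outputs the sign of $\omega$ if all show tails, and $0$ otherwise. The run therefore contributes $\omega\,2^{y_j}q^N$ to the expected output, as required.

Call an execution *relevant* if it can end with a nonzero output. For large $j$, a relevant execution

- tosses at most $2\ell N_{j+1}$ coins;
- takes $O(m^{(K+1)(1-\epsilon)+1})$ steps;
- uses at most $c_2K\log_2m$ cells, where $c_2$ is an absolute constant.

The last bound holds because $N_{j+1}=10d\,(2m)^{K+1}$, so $\ell$ and $d$ add only a constant number of bits to the input. The register machine outputs $0$ if it runs out of space or time. We show that this does not affect relevant executions.

**Counters and tape.** In one pass, a register can be copied, reset, incremented, decremented or compared with another register. The control also learns whether its new value is $m$.

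A *long counter* consists of $K$ registers with values in $\{1,\dots,m\}$, read as digits. The control remembers which digits equal $m$, so it can increment a long counter in a single pass. One long counter is initialized in pass $0$ and incremented in every later pass. It serves as the clock that stops the machine after pass $m^K$.

Using an auxiliary register, a value can be halved or doubled in $O(m)$ passes. So the machine can test whether $m$ is a power of $2$. It can also store the sampler's tape in $O(K)$ registers and simulate an ordinary step in $O(m^2)$ passes, as in [12].

**Tossing many coins.** Let $L$ be a constant. We toss coins in *batches* of $Lm/2$. The number of heads so far is stored as $h_2\,Lm/2+h_1L+h_0$. Here $h_2$ is kept in a long counter, $h_1<m/2$ in a register, and $h_0<L$ in the control. Another register holds $m/2$.

A batch takes three passes.

1. On the first half of the positions, the machine copies $h_1$. At each position of the second half, it tosses $L$ coins and adds the number of heads to $h_0$. If now $h_0\ge L$, it subtracts $L$ and marks the position for $h_1$.
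2. It compares the new value $h_1<m$ with $m/2$.
3. If $h_1\ge m/2$, it subtracts $m/2$ and increments $h_2$.

A further long counter counts the batches in parallel. Any remaining coins, fewer than $Lm/2$, are tossed one at a time using the tape. These tosses and the conversions between tape and long counters take $O(m^4)$ passes. So tossing $a$ coins takes at most $6a/(Lm)+O(m^4)$ passes.

**Choice of constants.** The constants $\epsilon$ and $\ell$ are already fixed. We choose the others in the following order.

1. Choose $K$ with $\epsilon(K+1)>6$.
2. The number of registers used above depends only on $K$. Choose an even $d\ge\ell$ that is at least twice this number.
3. The batches of a relevant execution take at most $12\ell N_{j+1}/(Lm)=120\,\ell d\,2^{K+1}m^K/L$ passes. Choose $L$ so that this is at most $m^K/2$.
4. All other work takes $O(m^{(K+1)(1-\epsilon)+5})=o(m^K)$ passes. Choose $j_0\geq2$ so that, for all $j\ge j_0$, this is less than $m^K/2$ and all earlier estimates for large $j$ hold.

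The numbers $\ell,d,K,L$ are stored in the control, which writes them on the tape when needed. During pass $0$, the control also checks by counting that $m\ge2^{j_0}$. If this fails, or if $m$ is not a power of $2$, the machine outputs $0$. Otherwise every relevant execution of the sampler finishes in time. The machine waits for the clock and returns the sampler's output. ∎
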